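# The Leading Constant in the Round Complexity of Distributed Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bhaskara and Wijewardena gave a randomized bi-criteria algorithm for $k$-means that runs in $\lceil\log_s n\rceil+2$ MapReduce rounds on machines of memory $s$, and a lower bound of $\log_s n$ rounds. The argument for the lower bound is for deterministic algorithms. We study algorithms that, with a fixed probability $\gamma$, both respect the memory bound and output a good list of centers. As in their work, the optimum is known up to a polynomial factor.

The answer depends on the number of clusters. For $k=2$ and $s\ge 32\ln n$, a polynomial-factor approximation with two centers takes $(\gamma\pm o(1))\log_s n+O(1)$ rounds, so the leading constant equals the success probability. With many clusters this saving disappears. If $s$ is super-polylogarithmic and $n^{\epsilon}\le k\le n/(\beta\log^{10}n)$, then any approximation with $\beta k$ centers needs $(1-o(1))\log_s(n/\beta)$ rounds, for every fixed $\gamma>0$. A polynomial-factor approximation in $\log_s(n/\beta)+O(1)$ rounds matches this bound.

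## 1. Introduction

When the number of clusters exceeds the memory of a machine, no single machine can hold a solution to $k$-means. Bhaskara & Wijewardena (2018) showed that this need not cost many rounds in the MapReduce model (Karloff et al., 2010). Given a rough estimate of the optimum, they hash nearby points to common bins and sample from each bin. With probability $9/10$ this gives a polylogarithmic bi-criteria approximation, in $\lceil\log_s n\rceil+2$ rounds. They also derived a lower bound of $\log_s n$ rounds from the bound of Roughgarden et al. (2018) for Boolean OR. For algorithms that may output $\beta k$ centers, they noted the weaker bound $\log_s(n/(\beta k))$.

The approximation guarantees have since improved. Czumaj et al. (2024) obtained a constant factor with $(1+\mu)k$ centers, and Czumaj et al. (2026) obtained a constant factor with exactly $k$ centers. Both algorithms are randomized and use $O(\log_s n)$ rounds, and both papers cite the above lower bound.

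**Motivation for our work.** That lower bound leaves three gaps.

First, it rests on the degree of OR as a real polynomial. For algorithms with error $1/3$, Roughgarden et al. (2018) use the approximate degree instead. For OR this is $\Theta(\sqrt n)$ (Nisan & Szegedy, 1994), which gives only $\frac12\log_s n-O(1)$ rounds.

Second, the polynomial method needs the memory bound to hold for every outcome of the coins. So does its extension by Charikar et al. (2020). Algorithms that route by hashing usually respect the memory bound only with good probability. The method then yields only a probabilistic polynomial, and OR has such polynomials of degree $O(\log n)$ (Beigel et al., 1991; Tarui, 1993).

Third, the bi-criteria bound weakens as $k$ grows, although large $k$ is the reason to use hashing. We therefore ask:

*how many of the $\log_s n$ rounds can a clustering algorithm save by accepting a constant chance of failure?*

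### 1.1. Our results

A run *succeeds* if no machine receives more than $s$ messages in a round, and the output is a list of at most $\beta k$ centers with cost at most $\alpha\cdot\mathrm{OPT}$. The algorithm knows OPT up to a polynomial factor. Our lower bounds hold for every $\alpha$ and for points on a line. They allow any number of machines, any fan-out and any message length. Our upper bounds have polynomial $\alpha$, and use $\mathrm{poly}(n)$ machines and messages of $O(1)$ points.

**Informal theorem 1** (See Theorems 1 and 2). *Fix $\gamma\in(0,1]$ and let $32\ln n\le s\le n$. For $k=2$, $\beta=1$ and a large enough polynomial $\alpha$, the optimal number of rounds for success probability $\gamma$ is $(\gamma\pm o(1))\log_s n+O(1)$.*

The algorithm bets that the size of a certain set avoids a random range of scales, and it skips that range. Our main result is that such bets fail once there are many clusters.

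**Informal theorem 2** (See Theorems 3 and 4, and Corollary 1). *Fix $\gamma\in(0,1)$ and $\epsilon>0$. Let $s=(\log n)^{\omega(1)}$ and $n^\epsilon\le k\le n/(\beta\log^{10}n)$. Success probability $\gamma$ requires $(1-o(1))\log_s(n/\beta)$ rounds. For a large enough polynomial $\alpha$, $\log_s(n/\beta)+O(1)$ rounds suffice.*

In this range, the round count of Bhaskara and Wijewardena is thus optimal up to a factor $1+o(1)$ and an additive constant. When $s$ is a fixed power of $n$, a sufficiently large constant $k$ is already enough for the lower bound.

### 1.2. Discussion, extensions and limitations

**Why many clusters need a separate argument.** One would like to say that each cluster is an independent bet. However, an algorithm can use one cluster as its random seed for another. It can also take a risk on one cluster only when it sees points of another. We handle these dependencies with nested groups of clusters whose boundaries are random. A large set of decoy clusters then removes the loss of $k$ in the bound.

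**Earlier ideas.** Bounding the growth of sensitivity round by round goes back to Cook et al. (1986). MacKenzie & Ramachandran (1998) proved randomized time and round lower bounds for basic problems in parallel models with contention. Inputs whose density ranges over geometric scales are standard hard instances for radio broadcast (Alon et al., 1991) and for probabilistic degree (see Bhandari et al., 2018). Conditioning on a first witness and applying the inequality of Harris (1960) is also a standard device.

**Limitations.** We do not know whether the saving for $k=2$ is possible with a constant approximation factor. For $k\ge3$ below the range of Theorem 3, we have only Theorem 1. Theorem 3 does not give the sharp constant for polylogarithmic $s$. Finally, the lower bounds concern algorithms that output centers. They do not apply to algorithms that only label each point with a cluster name.

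## 2. Notation and Preliminaries

The input consists of $n$ points in $\mathbb R^d$. The cost of a list of centers is the sum of squared distances from the points to their nearest centers, and OPT is the least cost with $k$ centers. An *$(\alpha,\beta)$-approximation* is a list of at most $\beta k$ centers, counted with repetition, of cost at most $\alpha\cdot\mathrm{OPT}$. Here $\beta\ge1$. The algorithm is given $D$ and $f$ with $\mathrm{OPT}\in(D/f,D)$. The lower bounds use $D=n^3$ and $f=4n^3$, and so they also apply to algorithms with no estimate.

**MapReduce model.** An $R$-round algorithm has finite layers of machines, numbered $0,\dots,R$. Layer $0$ has one source for each input point. Loading the input thus counts as a round, which may add one to the usual count.

Each machine decides from its state what to send, if anything, to each machine of the next layer. The state of a machine is the list of messages it receives, with their senders. A machine of *capacity* $s$ *overflows* if it has more than $s$ senders. It then takes a fixed special state and stays silent. This convention does not affect successful runs.

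The machines of layer $R$ output the centers. We may assume that each outputs at most $\beta k$ of them. Coins may be shared. Fixing the coins gives a deterministic algorithm, which we call a *network*.

**The listing problem.** Let $N=n-k-1$. In the listing problem there are $N$ items with values in $\{0,1,\dots,n^3\}$, and at most $k-1$ distinct nonzero values occur. The task is to output a list of length at most $\beta k$ that contains all these nonzero values.

**Lemma 1.** *An $(\alpha,\beta)$-approximation algorithm for points on a line, with the promise $\mathrm{OPT}\in(1/4,n^3)$, solves the listing problem with the same rounds, capacity and success probability.*

*Proof.* Take an integer $W>2\sqrt{\alpha n^3}$. Replace an item of value $z$ by the point $Wz$, and add the points $0,1,\dots,k$. Two added points share a cluster, so $\mathrm{OPT}\ge1/2$. Centers at $0$ and at the occupied multiples of $W$ show that $\mathrm{OPT}\le\sum_{i\le k}i^2<n^3$. An $\alpha$-approximation therefore has a center at distance less than $W/2$ from every point. Each output machine divides its centers by $W$ and rounds them. □

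**Clocks.** Our hard inputs are indexed by subsets $X$ of a finite set $V$ of *variables*. We write $\sigma(v,X)$ for the state of machine $v$ on input $X$. Each variable has an independent Poisson clock of rate $1$. For a time interval $I$, let $T(I)$ be the set of variables whose clock rings in $I$, and let $T(p)=T([0,p])$. We call $p$ the *density* of $T(p)$.

A random set $Y$ is *dominated* by $Y'$ if $\Pr[Y\in\mathcal U]\le\Pr[Y'\in\mathcal U]$ for every up-closed family $\mathcal U$. Domination is preserved under unions of independent sets. The inequality of Harris (1960) says that if $Y$ has independent coordinates, then $Y$ conditioned on a down-closed event is dominated by $Y$.

**Lemma 2.** *Let $Y$ have independent coordinates, and fix a list of sets. Conditioned on $F$ being the first set of the list that is contained in $Y$, the set $Y\setminus F$ is dominated by the unconditioned $Y$.*

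*Proof.* Given $F\subseteq Y$, the condition that no earlier set lies in $Y$ is a down-closed event of $Y\setminus F$. □

## 3. Rates and Overflow

Both lower bounds use the same principle. If a machine is much more sensitive than all the machines of the previous layer, then it overflows on inputs of intermediate density.

**Definition 1** (Rate). A set $Y$ *disturbs* a pair $(v,B)$ if $\sigma(v,B\cup F)\ne\sigma(v,B)$ for some $F\subseteq Y$. For $A\subseteq V$, let
$$\rho_A(v,B)=\sup_{q>0}\frac{\Pr[T(q)\cap A\text{ disturbs }(v,B)]}{q},\qquad \rho=\rho_V .$$

Disturbing is an up-closed property, so $\rho_A$ is nondecreasing in $A$. A machine that depends on at most $m$ variables has rate at most $m$.

**Definition 2** (Calm input). A set $X$ is *$h$-calm at layer $t$* if $\rho(u,B)<1/h$ for every machine $u$ of layer $t$ and every $B\subseteq X$.

**Lemma 3.** *Let $v$ be a machine of capacity $s$ in layer $t\ge1$, and suppose $\rho_A(v,B)\ge1/a$. There is a random variable $r\ge0$, whose law depends only on $v,B,A,a$ and the network, with the following property.*

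*Let $32sa\le\Delta\le p\le h$. Let $O$ be a random set that is dominated by $T(p-\Delta)$ and independent of the clocks of $A$ during $(p-\Delta,p]$. Put*
$$X=B\cup O\cup\big(T((p-\Delta,p])\cap A\big).$$
*Then*
$$\Pr[X\text{ is $h$-calm at layer }t-1\text{ and }v\text{ does not overflow on }X]\le\frac{32a}{\Delta}+8\,\mathbb E\big[pr\,\mathbf 1\{r<1/h\}\big].$$
*In particular, this probability is at most $32a/\Delta+8p/h$.*

*Proof.* Suppose some $u$ in layer $t-1$ has $\rho(u,B)\ge1/(8sa)$. Then $X$ is never $h$-calm, and we take $r=0$. So assume that all these rates are below $1/(8sa)$.

Choose $q$ such that $T(q)\cap A$ disturbs $(v,B)$ with probability at least $q/(2a)$. This forces $q\le2a$. Call $F\subseteq A$ a *trigger* if some machine sends to $v$ on $B\cup F$ but not on $B$. Fix one such machine $u(F)$ for each trigger, and fix an order on the triggers.

*Triggers are likely.* Let $\mathcal S$ be the set of senders to $v$ on $B$, or any $s+1$ of them if $v$ overflows on $B$. The set $T(q)\cap A$ disturbs $(u,B)$ for some $u\in\mathcal S$ with probability at most $(s+1)q/(8sa)\le q/(4a)$.

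Suppose it disturbs $(v,B)$ but none of these pairs. Then the messages from $\mathcal S$ are unchanged. So $v$ does not overflow on $B$, since otherwise it would keep overflowing and its state would not change. The change at $v$ must therefore come from a new sender. Hence $T(q)\cap A$ contains a trigger with probability $\pi\ge q/(4a)$.

*Windows.* Cut $m=\lfloor\Delta/q\rfloor$ disjoint windows of length $q$ from $(p-\Delta,p]$, so that $mq\ge\Delta/2$. Let $Y_j$ be the set of variables of $A$ that ring in window $j$. Call the window *active* if $Y_j$ contains a trigger, and let $F_j$ be the first trigger it contains. The number $Q$ of active windows is binomial with mean
$$\mu=m\pi\ge\Delta/(8a)\ge4s .$$
For a trigger $F$, put
$$r(F)=\max\{\rho(u(F),B),\ \rho(u(F),B\cup F)\}.$$
Let $r$ have the law of $r(F_1)$ given that window $1$ is active.

Call an active window $j$ *spoiled* if $r(F_j)<1/h$ and one of the following holds:

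(i) another active window $j'$ has $u(F_{j'})=u(F_j)$;

(ii) the state of $u(F_j)$ on $X$ differs from its state on $B\cup F_j$.

Condition on $F_j=F$. A window $j'$ as in (i) disturbs $(u(F),B)$, so (i) has probability at most $mq\,r(F)\le p\,r(F)$.

For (ii), note that $X$ is the union of $B\cup F$ with three independent sets: $O$, $Y_j\setminus F$, and the variables of $A$ that ring in the rest of $(p-\Delta,p]$. These are dominated by $T(p-\Delta)$, $T(q)$ and $T(\Delta-q)$ respectively, the second by Lemma 2. Their union is thus dominated by $T(p)$. So (ii) also has probability at most $p\,r(F)$. The number $Z$ of spoiled windows therefore satisfies
$$\mathbb EZ\le2\mu\,\mathbb E\big[pr\,\mathbf 1\{r<1/h\}\big].$$

*Conclusion.* If $X$ is $h$-calm at layer $t-1$, then every active window has $r(F_j)<1/h$. The unspoiled active windows then give distinct senders to $v$ on $X$. If $v$ does not overflow, we get $Q-Z\le s\le\mu/4$, and so $Q\le\mu/2$ or $Z\ge\mu/4$. By Chebyshev's inequality the first event has probability at most $4/\mu\le32a/\Delta$. Markov's inequality bounds the second. □

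## 4. Two Clusters

### 4.1. Lower bound

The following bound holds for every $k$. It is sharp for $k=2$ and $\beta=1$.

**Theorem 1.** *Let $k\ge2$. An $R$-round algorithm of capacity $s$ that computes an $(\alpha,\beta)$-approximation with success probability at least $\gamma$ on every input satisfies*
$$R\ge\frac{\gamma\ln n-\ln(\beta k)-16}{\ln s+13}.$$

We deduce it from a bound on the range of densities that one network can handle. Call an input *safe* if no machine overflows on it.

**Lemma 4.** *Consider a network whose layers $1,\dots,L$ have capacities $s_1,\dots,s_L$, and whose sources each depend on at most one variable. For every machine $v$ of layer $L$,*
$$\int_0^1\Pr\big[T(p)\text{ is safe and }\sigma(v,T(p))\ne\sigma(v,\emptyset)\big]\,\frac{dp}{p}\le1+\sum_{t=1}^L(\ln s_t+13).$$

*Proof of Theorem 1 assuming Lemma 4.* We may assume $\beta k\le n$ and $N\ge n/2$, since otherwise the bound is negative. By Lemma 1 the algorithm solves the listing problem. Pick $z$ uniformly from $[n^3]$. For $X\subseteq V=[N]$, give value $z$ to the items in $X$ and value $0$ to the others. Add a machine $v$ of capacity $\lfloor\beta k\rfloor$ in layer $R+1$. Every machine with nonempty output sends that output to $v$.

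The state $\sigma(v,\emptyset)$ is independent of $z$ and holds at most $n^2$ values. So it contains $z$ with probability at most $1/n$. If the run on $T(p)\ne\emptyset$ succeeds, then the input is safe for the extended network, and the state of $v$ contains $z$.

Averaged over $z$ and the coins, the probability in Lemma 4 is therefore at least $\gamma-e^{-pN}-1/n$. Its integral over $[1/N,1]$ against $dp/p$ is at least $\gamma\ln n-2$. Hence
$$\gamma\ln n-2\le1+R(\ln s+13)+\ln(\beta k)+13.\qquad\square$$

*Proof of Lemma 4.* Let $\tau_i$ be the first ring of variable $i$. Put $\tau_B=\max_{i\in B}\tau_i$, with $\tau_\emptyset=0$, and define
$$\theta_t=\min_{u\text{ in layer }t,\ B\subseteq V}\ \max\{\tau_B,\ 1/\rho(u,B)\}.$$
Then $T(p)$ is $p$-calm at layer $t$ exactly when $p<\theta_t$. Also $\theta_0\ge1$. We claim that for each $t\ge1$,
$$\mathbb E\int\mathbf 1\{\theta_t\le p<\theta_{t-1},\ T(p)\text{ is safe}\}\,\frac{dp}p\le\ln s_t+13.\tag{1}$$

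This is trivial if all rates in layer $t$ vanish. Otherwise let $(u,B)$ be the first pair, in a fixed order, that attains $\theta_t$. Condition on this pair and on $(\tau_i)_{i\in B}$. This fixes $a=\theta_t$, and $\rho(u,B)\ge1/a$.

Given $(\tau_i)_{i\in B}$, the event that $(u,B)$ is the chosen pair is, up to a null set, an intersection of conditions of the form $B'\setminus B\not\subseteq T(a)$. This is a down-closed event of $O=T(a)\setminus B$. By Harris's inequality, $O$ is dominated by an unconditioned $T(a)$. The clocks after time $a$ are independent of $O$ and of the conditioning.

For $p\ge33s_ta$, apply Lemma 3 with $A=V$, $\Delta=p-a$ and $h=p$. The conditional probability that $p<\theta_{t-1}$ and $T(p)$ is safe is at most
$$33a/p+8\,\mathbb E\big[pr\,\mathbf 1\{pr<1\}\big].$$
The law of $r$ does not depend on $p$, and $\int_0^\infty pr\,\mathbf 1\{pr<1\}\,dp/p\le1$ for every $r\ge0$. So the range $p\ge33s_ta$ contributes at most $1+8$ to (1). The range $a\le p<33s_ta$ contributes at most $\ln(33s_t)$. This proves (1).

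Every $p\in[\theta_L,1)$ satisfies $\theta_t\le p<\theta_{t-1}$ for some $t$. Moreover $\theta_L\le1/\rho(v,\emptyset)$. Summing (1) therefore bounds the part of the integral with $p\ge1/\rho(v,\emptyset)$. For smaller $p$ the probability is at most $p\,\rho(v,\emptyset)$, which contributes at most $1$. □

### 4.2. Algorithm

**Theorem 2.** *Let $k=2$, $n\ge2$, $32\ln n\le s\le n$ and $\gamma\in(0,1]$. Given $D$ with $\mathrm{OPT}\in(D/f,D)$, a $(4n^3f,1)$-approximation can be computed with success probability at least $\gamma$ in at most $\gamma\log_sn+8$ rounds. The algorithm uses $\mathrm{poly}(n)$ machines, each of which sends $O(1)$ messages of $O(1)$ points.*

*Proof.* Let the points be $u_1,\dots,u_n$. In round one, machine $i$ creates a *token* $(u_i,u_{i+1})$ if $\|u_i-u_{i+1}\|>2\sqrt D$.

Optimal clusters have diameter at most $2\sqrt D$. Every token thus has one point in each optimal cluster, and these two points have cost at most $4nD$ as centers. If there is no token, the single center $u_1$ has cost at most $4n^3D$. So it suffices to deliver one token to a final machine whenever a token exists. That machine outputs $u_1$ if it receives none.

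Take a complete $s$-ary tree of height $H=\lceil\log_sn\rceil$, with its leaves at level $0$. Let $J=\lfloor(1-\gamma)H\rfloor-2$. If $J<1$, send token $i$ to leaf $i$, and let every nonempty node pass one token to its parent. This takes at most $H+3<\gamma H+6$ rounds.

Now let $J\ge1$. Each token picks an independent uniform leaf. The *count* of a node is the number of tokens whose leaves lie below it. To *climb* a level, each nonempty node sends its parent one token and its count, capped at $2$. Climbing never causes an overflow.

> **Algorithm 1** Skip-Levels
>
> Choose $\ell$ uniformly from $\{0,\dots,H-1\}$.
>
> - If $\ell+J\le H$, send the tokens to their leaves and climb to level $\ell$. Each node there with count exactly $1$ sends its token to its ancestor at level $\ell+J$. Climb from there to the root, which forwards a token to the final machine.
> - If $\ell+J>H$, send each token directly to the ancestor of its leaf at level $\ell+J-H$, and climb to level $\ell$.
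> - In both cases, the first node of level $\ell$ also forwards a token to the final machine, if it has one.

The number of rounds is at most $H-J+4<\gamma H+7\le\gamma\log_sn+8$.

Suppose there are $\kappa\ge1$ tokens, and put $\lambda=H-\log_s\kappa\in[0,H]$. A count at level $i$ is binomial with mean $s^{i-\lambda}$. If the mean is at most $1$, the count exceeds $s$ with probability at most $1/(s+1)!\le n^{-4}$. If the mean is at least $s$, the count is below $2$ with probability at most $e^{-s/8}\le n^{-4}$. There are at most $2n^2$ nodes. So with probability at least $1-2/n^2$, all counts at levels $i\le\lambda$ are at most $s$, and all counts at levels $i\ge\lambda+1$ are at least $2$. On this event there are three favorable cases.

- If $\ell+J\le H$ and $\lambda\le\ell-1$, nothing is sent across the skipped levels, and the first node of level $\ell$ delivers a token.
- If $\ell+J\le H$ and $\lambda\ge\ell+J$, nothing overflows. The root delivers a token provided that the first token is alone in its node at level $\ell$. The probability that it is not alone is at most $s^{\ell-\lambda}\le1/s$.
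- If $\ell+J>H$ and $\ell+J-H\le\lambda\le\ell-1$, nothing overflows, and the first node of level $\ell$ delivers a token.

In every other case, $\ell$ or $\ell-H$ lies in the open interval $(\lambda-J,\lambda+1)$, which contains at most $J+1$ integers. The failure probability is thus at most
$$\frac{J+1}H+\frac1s+\frac2{n^2}\le\frac{J+2}H\le1-\gamma.\qquad\square$$

## 5. Many Clusters

We now prove our main result.

**Theorem 3.** *Suppose an $R$-round algorithm of capacity $s$ computes an $(\alpha,\beta)$-approximation with success probability at least $\gamma>0$ on every input. Let $K=\lceil60(R+1)/\gamma\rceil$. If $K^{R+2}\le k\le n/(\beta K^9)$, then*
$$s^R\,K^{5R+11}>n/\beta .$$

**Corollary 1.** *Fix $\gamma,\epsilon>0$, and consider algorithms with success probability at least $\gamma$.*

*(a) If $s=(\log n)^{\omega(1)}$ and $n^\epsilon\le k\le n/(\beta\log^{10}n)$, then $R\ge(1-o(1))\log_s(n/\beta)$.*

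*(b) If $s=\lceil n^\epsilon\rceil$, there is a constant $C=C(\gamma,\epsilon)$ such that $R\ge\log_s(n/\beta)-o(1)$ whenever $C\le k\le n/(C\beta)$.*

*Proof.* We may assume $R\le\log_sn$. In (a) this gives $K=O(\log n)$ and $K^{5R+11}=n^{o(1)}$, while $n/\beta\ge n^\epsilon$. In (b), both $R$ and $K$ are bounded by constants. □

### 5.1. The hard instance

By Lemma 1 we may work with the listing problem, and here $N\ge n/2$. Assume for contradiction that $s^RK^{5R+11}\le n/\beta$.

Put $L=R+1$ and $b=\lceil2\beta K^3\rceil\le3\beta K^3$. Let $s_t=s$ for $t\le R$, and let $s_L=b$. Define
$$a_L=K^2/N,\qquad \Delta_t=Ks_ta_t,\qquad a_{t-1}=K^3\Delta_t\qquad(t=L,\dots,1).$$
Let $M_t=K^{L+1-t}$ for $1\le t\le L+1$, and let $M=\sum_tM_t\le2K^L$. Our assumption gives
$$Ma_0\le\frac{2K^{5L+2}s^Rb}{N}\le\frac{12K^{5L+5}\beta s^R}{n}<1.\tag{2}$$

A *color* consists of a value in $[n^3]$ and a set of items that it *claims*. Each item takes the largest value among the colors that claim it, or $0$ if there is none. All values are independent and uniform. There are two kinds of colors.

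**Slots.** There are $M$ colors in a fixed order, called slots. The variables are $V=[M]\times[N]$, and $(c,i)\in X$ means that slot $c$ claims item $i$.

Independently choose $m_t$ uniformly from $[M_t]$ for $t\le L+1$, and $j_t$ uniformly from $[K]$ for $t\le L$. The first $m_1$ slots form *group* $1$, the next $m_2$ form group $2$, and so on. Group $L+1$ consists of one slot, the *probe*. Later slots claim nothing.

Group $t$ has density $p_t$, where
$$p_t=(j_t+1)\Delta_t\quad(t\le L),\qquad p_{L+1}=K/N.$$
That is, the actual input $X^*$ contains the variables of group $t$ that lie in $T(p_t)$. Note that
$$p_t\le a_{t-1}/K\quad(t\le L+1),\qquad p_{t+1}\le p_t-\Delta_t\quad(t\le L).\tag{3}$$

**Decoys.** For each $j\in[K]$ there are $\lfloor k/(2K)\rfloor$ further colors. Each claims an independent random set of density $(j+1)\Delta_L$. The decoys are independent of all the choices above.

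There are at most $M+k/2\le k-1$ colors, so this is a valid listing instance.

For the analysis we add a layer $L$ with one *collector* of capacity $b$ for each slot. The collector receives a signal from each machine that outputs the value of that slot. Call a run *good* if it succeeds and no collector of a slot in group $L$ overflows.

### 5.2. Analysis

Let $X_t$ be the part of $X^*$ in groups $1,\dots,t$. Let $V_t$ be the set of variables of groups $t+1,\dots,L+1$. For $0\le t\le L$, define the event
$$\mathcal C_t:\qquad\rho_{V_t}(u,B)<1/a_t\quad\text{for all $u$ in layer $t$ and all }X_t\subseteq B\subseteq X^*.$$
For $t=L$ we impose this condition only on the collector of the probe. A source depends on at most $M$ variables, so $\mathcal C_0$ always holds, by (2).

**Lemma 5.** *For $1\le t\le L$, the probability that the run is good, $\mathcal C_{t-1}$ holds and $\mathcal C_t$ fails is at most $43/K$.*

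*Proof of Theorem 3 assuming Lemma 5.* We bound the success probability on the random instance.

*Successful runs are usually good.* Two colors share a value with probability at most $k^2/n^3\le1/K$. In a successful run with distinct values, at most $\beta k/b$ colors have their value output more than $b$ times.

Condition on all $m_t$ and $j_t$. The slots of group $L$ and the decoys of density $p_L$ are then independent and identically distributed, and the instance is a symmetric function of them. There are at least $k/(2K)$ such colors. So for any one of them, the probability that the run succeeds with distinct values and outputs its value more than $b$ times is at most $2\beta K/b\le1/K^2$. Group $L$ has at most $K$ slots. Hence a run succeeds without being good with probability at most $2/K$.

*The probe is usually visible.* The densities of the decoys sum to at most
$$(k/2)\cdot2K\Delta_L=kK^4b/N\le6\beta kK^7/n\le1/K.$$
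By (2) and (3), the densities of the slots also sum to at most $1/K$. The probe claims nothing with probability $e^{-K}$. Otherwise, another color claims its first item with probability at most $2/K$. So the value $z$ of the probe occurs in the instance, except with probability at most $3/K$.

*The probe is rarely listed.* We compare the run on $X^*$ with the run on $X_L$, in which the probe claims nothing. Let $U$ be the set of machines with nonempty output on $X_L$. Consider three events.

1. *$|U|\le2\beta k$, and $z$ is output on $X_L$.* The run on $X_L$ is independent of $z$. So this has probability at most $2(\beta k)^2/n^3\le2/K$.

2. *$|U|>2\beta k$, $\mathcal C_R$ holds, and the run on $X^*$ succeeds.* Then more than half of $U$ changes state between the two runs. The event $\mathcal C_R$ implies $\rho_{V_L}(u,X_L)<1/a_R$ for all $u\in U$, and this last condition does not involve the clocks of the probe. By Markov's inequality over those clocks, the probability is at most $2p_{L+1}/a_R\le2/K$.

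3. *$\mathcal C_L$ holds, and the collector of the probe has different states in the two runs.* In the same way, this has probability at most $p_{L+1}/a_L=1/K$.

Suppose the run succeeds, $z$ occurs in the instance, and $\mathcal C_R$ and $\mathcal C_L$ hold. Then the collector of the probe has at least one sender on $X^*$. Unless event 3 occurs, it also has one on $X_L$, and then event 1 or event 2 occurs.

Adding these bounds to those of Lemma 5, the success probability is at most
$$\frac{2+3+5+43L}{K}\le\frac{53L}{K}<\gamma.$$
This is a contradiction. □

*Proof of Lemma 5.* Fix the coins, the values and the decoys. Also fix $m_i$ and $j_i$ for $i<t$, and fix $X_{t-1}$. Let $A_m$ be the set of variables of the first $m$ slots outside groups $1,\dots,t-1$.

Define $\varphi(m,j)=1$ if there are a machine $v$ in layer $t$ and a set $B\subseteq T(j\Delta_t)\cap A_m$ with
$$\rho_{A_m}(v,\ X_{t-1}\cup B)\ge1/a_t,\tag{4}$$
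and $\varphi(m,j)=0$ otherwise. For $t=L$ we require $v$ to be the collector of one of these $m$ slots. The function $\varphi$ is nondecreasing in both arguments. It is determined by the clocks, so it is independent of $(m_t,j_t)$.

*Moving the witness into group $t$.* Let $M'=\sum_{i>t}M_i\le2M_t/K$. Groups $t,\dots,L+1$ lie within the first $m_t+M'$ remaining slots, and all have density at most $p_t$. So if $\mathcal C_t$ fails, its witness shows that
$$\varphi(m_t+M',\ j_t+1)=1.$$

Fix $\varphi$. By monotonicity, for each $j_t$ there are at most $M'$ values of $m_t$ with $\varphi(m_t+M',j_t+1)\ne\varphi(m_t,j_t+1)$. For each $m_t$, there is at most one value of $j_t$ with $\varphi(m_t,j_t+1)\ne\varphi(m_t,j_t)$. Therefore
$$\Pr[\mathcal C_t\text{ fails and }\varphi(m_t,j_t)=0]\le\frac{M'}{M_t}+\frac1K\le\frac3K.\tag{5}$$

*A witness in group $t$ causes an overflow.* Now condition on all $m_i$ and $j_i$. Let $A=A_{m_t}$ be the set of variables of group $t$. Fix an order on the pairs $(v,B)$ that satisfy (4) for $m=m_t$, where $B\subseteq A$ and $v$ is restricted as above if $t=L$. If $\varphi(m_t,j_t)=1$, condition on the first such pair with $B\subseteq T(p_t-\Delta_t)$. Then
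$$X^*\setminus X_{t-1}=B\cup O\cup\big(T((p_t-\Delta_t,p_t])\cap A\big),$$
where
$$O=\big((T(p_t-\Delta_t)\cap A)\setminus B\big)\cup(X^*\setminus X_t).$$
By Lemma 2 and (3), $O$ is dominated by $T(p_t-\Delta_t)\cap V_{t-1}$. The clocks of $A$ during $(p_t-\Delta_t,p_t]$ are independent of $O$ and of the conditioning.

Consider the network on the variables $V_{t-1}$ obtained by hard-wiring $X_{t-1}$. In this network, $\mathcal C_{t-1}$ says exactly that $X^*\setminus X_{t-1}$ is $a_{t-1}$-calm at layer $t-1$. In a good run, $v$ does not overflow. Since $32s_ta_t\le\Delta_t\le p_t\le a_{t-1}$, Lemma 3 bounds the probability that both happen by
$$\frac{32a_t}{\Delta_t}+\frac{8p_t}{a_{t-1}}\le\frac{40}K.$$
Together with (5), this proves the lemma. □

### 5.3. A matching algorithm

The dependence on $\beta$ in Corollary 1 is the right one. The algorithm below is a coarse version of the hash-and-sample scheme of Bhaskara & Wijewardena (2018), stopped early.

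**Theorem 4.** *Let $s\ge2$, $k\le n$ and $1\le\beta\le n$. Given $D$ with $\mathrm{OPT}\in(D/f,D)$, a $(4d^3n^5f,\beta)$-approximation can be computed with success probability at least $1-2/n$ in $\log_s(n/\beta)+O(1)$ rounds. The algorithm uses $\mathrm{poly}(n)$ machines, each of which sends at most one point.*

*Proof.* Take a randomly shifted grid of side $w=2dkn\sqrt D$. Each optimal cluster has diameter at most $2\sqrt D$. So the grid cuts some optimal cluster with probability at most $2dk\sqrt D/w=1/n$. If it cuts none, at most $k$ cells are nonempty. Hash the cells to names in $[n^3]$ with a pairwise independent function. These $k$ cells get distinct names except with probability at most $1/n$.

Split the indices into $\lfloor\beta\rfloor$ nearly equal blocks. For each name and each block, use an $s$-ary tree over the indices of the block to select one point with that name, if one exists. The trees have height $\log_s(n/\beta)+O(1)$ and never overflow.

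Outside the two failure events, the roots output at most $\beta k$ points, including one from every nonempty cell. The cost is then at most $ndw^2\le4d^3n^5f\cdot\mathrm{OPT}$. □

## References

Alon, N., Bar-Noy, A., Linial, N., and Peleg, D. A lower bound for radio broadcast. *J. Comput. Syst. Sci.*, 43(2), 1991.

Beigel, R., Reingold, N., and Spielman, D. The perceptron strikes back. In *Structure in Complexity Theory*, 1991.

Bhandari, S., Harsha, P., Molli, T., and Srinivasan, S. On the probabilistic degree of OR over the reals. arXiv:1812.01982, 2018.

Bhaskara, A. and Wijewardena, M. Distributed clustering via LSH based data partitioning. In *ICML*, PMLR 80, 2018.

Charikar, M., Ma, W., and Tan, L.-Y. New lower bounds for Massively Parallel Computation from query complexity. arXiv:2001.01146, 2020.

Cook, S., Dwork, C., and Reischuk, R. Upper and lower time bounds for parallel random access machines without simultaneous writes. *SIAM J. Comput.*, 15(1), 1986.

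Czumaj, A., Gao, G., Jiang, S. H.-C., Krauthgamer, R., and Veselý, P. Fully-scalable MPC algorithms for clustering in high dimension. In *ICALP*, 2024. arXiv:2307.07848.

Czumaj, A., Jiang, S. H.-C., Jin, Y., Lou, J., and Wang, W. Fully scalable MPC algorithms for Euclidean clustering: Constant approximation in constant rounds. arXiv:2604.00954, 2026.

Harris, T. E. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 56, 1960.

Karloff, H., Suri, S., and Vassilvitskii, S. A model of computation for MapReduce. In *SODA*, 2010.

MacKenzie, P. D. and Ramachandran, V. Computational bounds for fundamental problems on general-purpose parallel models. In *SPAA*, 1998.

Nisan, N. and Szegedy, M. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4, 1994.

Roughgarden, T., Vassilvitskii, S., and Wang, J. R. Shuffles and circuits (on lower bounds for modern parallel computation). *J. ACM*, 65(6), 2018.

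Tarui, J. Probabilistic polynomials, AC⁰ functions and the polynomial-time hierarchy. *Theoret. Comput. Sci.*, 113(1), 1993.
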